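# ENTROPIC RISK-SENSITIVE REINFORCEMENT LEARNING WITHOUT REALIZABILITY: APPROXIMATION ERROR NEED NOT BE AMPLIFIED EXPONENTIALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider episodic reinforcement learning under the entropic risk measure when a linear or general model class only approximates the transition kernels. Known regret bounds for these classes require an exact model and are exponential in $|\beta|H$, where $\beta$ is the risk parameter and $H$ the horizon. We show that this exponential factor need not multiply the approximation error. For $d$-dimensional linear classes and $K$ episodes, a value iteration algorithm has regret
$$\tilde O\Big(\frac{e^{|\beta|(H-1)/2}-1}{|\beta|}\,d\sqrt{HK}+\sqrt d\,K\varepsilon\Big).$$
Here $\varepsilon$, unknown to the algorithm, is the total error of the class in one-step certainty equivalents, and the error at each step may be as large as $1/(|\beta|\sqrt d)$ up to logarithms. Both terms are optimal up to logarithms. An analogous upper bound holds under bounded eluder dimension. For larger errors the two risk attitudes separate. Every risk-averse learner can be forced into regret of order $HK$, whereas a risk-seeking learner retains the guarantee.

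## 1 INTRODUCTION

A decision maker who cares about risk cares about rare outcomes, and an approximate model may be unreliable precisely there. This tension arises whenever risk-sensitive reinforcement learning (RL) is combined with function approximation. We study it for the entropic objective of Howard & Matheson (1972),
$$V_\beta=\frac1\beta\log\mathbb E e^{\beta R},$$
where $R$ is the total reward. The objective is risk-seeking for $\beta>0$ and risk-averse for $\beta<0$.

Our starting point is the paper *Entropic Risk-Sensitive Reinforcement Learning: A Meta Regret Framework with Function Approximation*, cited below as [MRF]. For kernels that are exactly linear in $d$ known features, it proves
$$\mathrm{Regret}(K)\lesssim\frac{e^{|\beta|H}-1}{|\beta|}\,e^{|\beta|H^2}\,dH\sqrt K\,\log(2dKH/\delta)\tag{1}$$
with probability $1-\delta$. It gives a similar bound for general classes that contain the true kernels.

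An exponential factor in front of $\sqrt K$ can be overcome with more data. The same factor in front of an approximation error could not, and it would restrict the theory to exponentially accurate models. Ordinary regression does produce such amplification. Suppose a class predicts probabilities $1/2+\theta$ and $p+\sqrt p\,\theta$ in two equally frequent situations, with $p=e^{-|\beta|H}$, while the true probabilities are $1/2+\tau$ and $p$. The model $\theta=0$ has relative error $O(\tau)$. Least squares, with or without variance weights, converges to some $\theta\asymp\tau$. Its relative error on the rare event is then of order $\tau e^{|\beta|H/2}$, and the objective is sensitive to relative errors.

We avoid this by discarding an observation when its mean is already known to sufficient *relative* accuracy. Running several accuracies in parallel removes the need to know the approximation error.

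**Our contributions.**

- We prove a meta regret bound in which approximation errors add up on the scale of rewards, and only statistical errors meet an exponential factor (Theorem 1).
- We instantiate it for linear and general classes with unknown approximation error (Theorems 2 and 3). Even for exact models, the result improves (1) by a factor of at least $\sqrt H e^{|\beta|H^2+|\beta|H/2}$. It improves the best later bound we know of by $\sqrt He^{|\beta|H/2}$, up to logarithms.
- We prove matching lower bounds for linear classes and locate the error level at which risk-averse learning breaks down (Theorem 4). Risk-seeking learning has no such breakdown (Theorem 3(b)).

**Notations.** We write $[n]=\{1,\dots,n\}$, $[t]_+=\max\{t,0\}$, $\varsigma=\mathrm{sign}(\beta)$ and $\|u\|_\Lambda^2=u^\top\Lambda u$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\tilde O$, $\tilde\Theta$ also hide logarithmic factors. To project a number onto an interval is to replace it by the nearest point of that interval.

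## 2 RELATED WORK

Regret bounds for the entropic objective begin with the tabular results of Fei et al. (2020). Fei et al. (2021b) removed the factor $e^{|\beta|H^2}$ there by working with exponentiated values, as we do. Essakine & Vernade (2026) showed that tabular best-policy identification has sample complexity proportional to $e^{|\beta|H}$, which corresponds to the exponent in our statistical term. Bahrami et al. (2026) study sample complexity with a generative model.

The works closest to ours are [MRF], Fei et al. (2021a) and Chen et al. (2024). The last obtains regret $\tilde O\big(\frac{e^{|\beta|H}-1}{|\beta|}H\sqrt{d_EK\log N}\big)$ for a class with eluder dimension $d_E$ and covering number $N$. All three assume that the class contains the true kernels.

We borrow several tools from risk-neutral learning. Value-targeted regression follows Ayoub et al. (2020), and its variance-weighted form follows Zhou et al. (2021). Repeated squaring of targets appears in Zhang et al. (2021) and Zhou & Gu (2022), and the latter also put uncertainty into the weights. Layered estimators and data selection (Auer, 2002) have been used against *additive* misspecification by Takemura et al. (2021), Vial et al. (2022) and Zhang et al. (2023; 2024). The necessity of a factor $\sqrt d$ in that setting is due to Du et al. (2020) and Lattimore et al. (2020). What we add is selection by relative width, its combination with variance weights, and a regret analysis that keeps the two kinds of error on different scales.

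## 3 PROBLEM FORMULATION

### 3.1 EPISODIC MDP

There are $K\ge2$ episodes of $H\ge2$ steps, a state space $\mathcal S$ and an action space $\mathcal A$. The rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are known and the kernels $P_h$ are unknown. In episode $k$ the environment picks $s_1^k$ arbitrarily and the learner picks a deterministic Markov policy $\pi^k$. Then $a_h^k=\pi_h^k(s_h^k)$ and $s_{h+1}^k\sim P_h(\cdot\mid s_h^k,a_h^k)$. All functions are measurable, and maxima over actions are assumed to be attained measurably. The kernel $P_H$ plays no role.

### 3.2 VALUE FUNCTIONS, BELLMAN EQUATIONS AND REGRET

The certainty equivalent of a function $V$ under a kernel $P$ is
$$\mathrm{CE}_PV(s,a)=\frac1\beta\log\int e^{\beta V(s')}P(\mathrm ds'\mid s,a).$$
It is monotone in $V$ and commutes with adding constants. The value of a policy is $V_1^\pi(s)=\frac1\beta\log\mathbb E^\pi[e^{\beta\sum_hr_h}\mid s_1=s]$. The optimal values satisfy $V_h^*=\max_a(r_h+\mathrm{CE}_{P_h}V_{h+1}^*)$ with $V^*_{H+1}=0$. We measure regret against the optimum of the true MDP:
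$$\mathrm{Regret}(K)=\sum_{k\in[K]}\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

### 3.3 FUNCTION APPROXIMATION

We impose the two assumptions of [MRF] on unknown reference kernels $\bar P_h$ instead of the true kernels.

**Assumption 1** *There is a known $\psi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ such that $\bar P_h(s'\mid s,a)=\psi(s,a,s')^\top\theta_h$ with $\|\theta_h\|_2\le\sqrt d$. Moreover, $\|\int\psi(s,a,s')f(s')\mathrm ds'\|_2\le\sqrt d$ for all $(s,a)$ and $f:\mathcal S\to[0,1]$.*

**Assumption 2** *Every $\bar P_h$ belongs to a known set $\mathcal P$ of kernels.*

For $h<H$, the approximation errors are
$$\varepsilon_h=\sup_{s,\,a,\ V:\mathcal S\to[0,H-h]}\big|\mathrm{CE}_{P_h}V(s,a)-\mathrm{CE}_{\bar P_h}V(s,a)\big|,\qquad\varepsilon=\sum_{h<H}\varepsilon_h.$$
The setting of [MRF] is $\varepsilon=0$. If $e^{-\tau}\bar P_h\le P_h\le e^\tau\bar P_h$, then $\varepsilon_h\le\tau/|\beta|$.

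## 4 ALGORITHMS

We first normalize the exponential transformation. For $h<H$ let $c_h=1/(e^{|\beta|(H-h)}-1)$, and define a bijection $T_h:[0,H-h]\to[0,1]$ by
$$T_h(v)=\begin{cases}c_h(e^{\beta v}-1),&\beta>0,\\ c_h(e^{\beta(v-H+h)}-1),&\beta<0.\end{cases}$$
In both cases $T_h(v)+c_h$ is proportional to $e^{\beta v}$.

A *query* is a triple $x=(s,a,f)$ with $f:\mathcal S\to[0,1]$. Write $x^2=(s,a,f^2)$ and $z_P(x)=\int f\,\mathrm dP(\cdot\mid s,a)$. Let $m_h=z_{P_h}$, $\bar m_h=z_{\bar P_h}$ and $\sigma_h^2(x)=m_h(x^2)-m_h(x)^2$. Since $\mathrm{CE}_PV(s,a)=T_h^{-1}(z_P(s,a,T_h\circ V))$, every query satisfies
$$e^{-|\beta|\varepsilon_h}\le\frac{m_h(x)+c_h}{\bar m_h(x)+c_h}\le e^{|\beta|\varepsilon_h}.\tag{2}$$

The meta algorithm, Tolerant Risk-sensitive Value Iteration (TRVI), uses one predictor for each step $h<H$. In episode $k$ this predictor is a map $\hat z_h^k$ from queries to $[0,1]$.

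---
**Algorithm 1** TRVI

For each episode $k=1,\dots,K$:

1. Set $Q_H^k=r_H$. Throughout, $V_h^k(\cdot)=\max_aQ_h^k(\cdot,a)$.
2. For $h=H-1,\dots,1$, set $f_h^k=T_h\circ V_{h+1}^k$ and $Q_h^k(s,a)=r_h(s,a)+T_h^{-1}\big(\hat z_h^k(s,a,f_h^k)\big)$.
3. Execute the policy $\pi^k$ that is greedy for $\{Q_h^k\}$.
4. For each $h<H$, let predictor $h$ observe $x_h^k=(s_h^k,a_h^k,f_h^k)$ and $s_{h+1}^k$.

---

We build the predictors from *interval estimators*. An interval estimator assigns to each query an interval $I(x)=[l(x),u(x)]$, whose width $w(x)$ is at least $2/K$ and is bounded in $x$. It accepts updates $(x,y,v)$, where $y\in[0,1]$ is a response and $v\ge w(x)$ is a variance proxy.

Each predictor keeps $L$ copies of an interval estimator, with tolerances
$$\alpha_\ell=2^{-\ell}\min\{1,|\beta|H\},\qquad\ell\in[L],\qquad L=\lceil\log_2(2KH^2)\rceil.$$
If $\varepsilon=0$ is known, one may instead take $L=1$ and $\alpha_1=0$. We say that copy $\ell$ *settles* $x$ if
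$$w_\ell(x)\le\alpha_\ell\,(u_\ell(x)+c_h).$$
Let $\ell(x)$ be the first copy that does not settle $x$, with $\ell(x)=L$ if all copies do.

---
**Algorithm 2** The predictor for step $h$

*To predict at $x$:*

1. Start from $u_{\ell(x)}(x)$ if $\beta>0$, and from $l_{\ell(x)}(x)$ if $\beta<0$.
2. Project successively onto $I_{\ell(x)-1}(x),\dots,I_1(x),[0,1]$, and return the result.

*To observe $x$ and the next state $s'$:*

3. If every copy settles $x$, do nothing. Otherwise use only copy $\ell(x)$ in Lines 4 and 5.
4. Set $\tilde x=x$. While $w(\tilde x^2)>2w(\tilde x)$, replace $\tilde x$ by $\tilde x^2$.
5. Writing $\tilde x=(s,a,\tilde f)$, make the update $(\tilde x,\tilde f(s'),v)$ with $v=\big[u(\tilde x^2)-[l(\tilde x)]_+^2\big]_++w(\tilde x)$.

---

A copy whose tolerance is too small may be misled by the approximation error. Line 2 lets the coarser copies overrule it. Line 4 looks for a target whose second moment is known about as well as its mean, so that Line 5 can estimate its variance.

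For linear classes, let $\phi(x)=\int\psi(s,a,s')f(s')\mathrm ds'$. After updates $(x_i,y_i,v_i)$, set
$$\Lambda=I_d+\sum_i\frac{\phi(x_i)\phi(x_i)^\top}{v_i},\qquad\hat\theta=\Lambda^{-1}\sum_i\frac{\phi(x_i)y_i}{v_i},\qquad I(x)=\phi(x)^\top\hat\theta\pm\Big(\gamma\|\phi(x)\|_{\Lambda^{-1}}+\frac1K\Big).\tag{3}$$
We call the resulting algorithm TRVI.L. Its counterpart TRVI.G for general classes is given in Appendix B. Neither uses the values $\varepsilon_h$.

## 5 MAIN RESULTS

Let $B=e^{|\beta|(H-1)}$ and $\kappa=(\sqrt B-1)/|\beta|$. Statistical errors enter our bounds through
$$\Psi(M)=\frac{2K}{|\beta|}\log\Big(1+(\sqrt B-1)\sqrt{M/K}\Big)\le2\kappa\sqrt{KM}.$$
Throughout, $\delta\in(0,1]$.

### 5.1 META REGRET BOUND

Let $\overline Q_h^k=r_h+\mathrm{CE}_{P_h}V_{h+1}^k$. Given a slack $\xi_h\ge0$, define
$$b_h^k=\Big[\varsigma\Big(e^{-\beta\xi_h}\big(\hat z_h^k(x_h^k)+c_h\big)-\big(m_h(x_h^k)+c_h\big)\Big)\Big]_+,\qquad j_h^k=\frac{(b_h^k)^2}{\sigma_h^2(x_h^k)+b_h^k},$$
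with $0/0=0$. The quantity $b_h^k$ is the optimism in excess of the slack. It vanishes exactly when $Q_h^k\le\overline Q_h^k+\xi_h$ at $(s_h^k,a_h^k)$.

**Condition 1** *Step $h<H$ satisfies this condition with deterministic parameters $(\xi_h,M_h)$ if (i) $Q_h^k\ge\overline Q_h^k-\xi_h$ everywhere, for all $k$, and (ii) $\sum_kj_h^k\le M_h$.*

**Theorem 1** *Let $\xi=\sum_{h<H}\xi_h$ and $M=\sum_{h<H}M_h$. Outside an event of probability $\delta$, if every step satisfies Condition 1, then Algorithm 1 has*
$$\mathrm{Regret}(K)\le23\,\Psi\big(M+H\log(1/\delta)\big)+2K\xi.$$

The proof is in Appendix D. The coefficient of $K\xi$ is $2$ for every $\beta$ and $H$, and the bound needs no lower limit on $K$.

### 5.2 REGRET BOUND FOR LINEAR FUNCTION APPROXIMATION

**Theorem 2** *Let $D=d\log(1+K^2)$, $\iota=\log(4HL/\delta)$ and $\gamma^2=20(D+\iota)$. Suppose that Assumption 1 holds and that*
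$$|\beta|\varepsilon_h\le\frac1{144\sqrt D}\quad\text{for all }h<H.\tag{4}$$
*Then, with probability at least $1-\delta$, TRVI.L satisfies*
$$\mathrm{Regret}(K)\lesssim\Psi\big(HLD(D+\iota)\big)+\sqrt D\,K\varepsilon=\tilde O\big(\kappa d\sqrt{HK}+\sqrt d\,K\varepsilon\big).$$

The proof is in Appendix E. For $\varepsilon=0$ and $L=1$, the bound is $O(\kappa d\sqrt{HK}\log(2KH/\delta))$, to be compared with (1).

Requirement (4) allows every transition probability to have relative error of order $1/\sqrt D$, however large $|\beta|H$ is. If (4) fails, the trivial bound $HK$ is at most $144|\beta|H\sqrt DK\varepsilon$. Thus the amplification of $\varepsilon$ is at most polynomial in every regime.

### 5.3 REGRET BOUND FOR GENERAL FUNCTION APPROXIMATION

Let $d_E=\max\{1,\dim_E(\{z_P:P\in\mathcal P\},1/K)\}$; see Appendix A. After rescaling, this is the eluder dimension used in [MRF]. Let $\mathcal P_0\subset\mathcal P$ be a $1/K$-net of size $N$ for the distance $\sup_{s,a}\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1$.

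**Theorem 3** *Let $D=d_E\log(1+K^2)$, $\zeta=\log(4NHL/\delta)$ and $\gamma^2=96\zeta$. Under Assumption 2, each of the following holds with probability at least $1-\delta$.*

*(a) If (4) holds with this $D$, then TRVI.G satisfies*
$$\mathrm{Regret}(K)\lesssim\Psi(HLD\zeta)+\sqrt D\,K\varepsilon=\tilde O\big(\kappa\sqrt{d_EHK\zeta}+\sqrt{d_E}\,K\varepsilon\big).$$

*(b) If $\beta>0$, then TRVI.G with the guards of Appendix B satisfies, for arbitrary $\{\varepsilon_h\}$,*
$$\mathrm{Regret}(K)\lesssim\Psi(HLD\zeta)+K\sum_{h<H}\min\Big\{\sqrt D\,\varepsilon_h\log(2d_E),\ \varepsilon_h+\frac{\log(2d_E)}\beta\Big\}.$$

The proof is in Appendix F. The theorem also covers Assumption 1, under which $d_E$ and $\log N$ are $O(d\log(dK))$ (Russo & Van Roy, 2014).

### 5.4 LOWER BOUNDS

Let $\mathcal R(\bar\varepsilon)$ be the minimax expected regret over problems that satisfy Assumption 1 with $\varepsilon\le\bar\varepsilon$. The learner may randomize its choice of policies and may know $\bar\varepsilon$.

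**Theorem 4** *Let $d\ge2$ and $\nu=\sqrt{4\log(2K)/(d-1)}$.*

*(a) If $H\ge3$ and $K\ge d^2HB$, then $\mathcal R(0)\gtrsim\kappa d\sqrt{HK}$.*

*(b) If $\nu\le1/2$, then $\mathcal R(\bar\varepsilon)\gtrsim K\min\{\bar\varepsilon/\nu,\,H,\,1/|\beta|\}$.*

*(c) If $\nu\le1/2$, $\beta<0$ and $|\beta|\bar\varepsilon\ge2\nu$, then $\mathcal R(\bar\varepsilon)\ge K(H-1)/4$.*

*The instances in (b) and (c) are misspecified at the first step only.*

The proof is in Appendix G. Suppose the hypotheses of (a) and (b) hold and $\bar\varepsilon\le\min\{H,1/|\beta|\}/(144\sqrt D)$, with $D$ as in Theorem 2. Then Theorem 2 with $\delta=1/(HK)$ gives
$$\mathcal R(\bar\varepsilon)=\tilde\Theta\big(\kappa d\sqrt{HK}+\sqrt d\,K\bar\varepsilon\big).$$

Part (c) shows that for $\beta<0$ the threshold (4) is sharp up to a factor $O(\log K)$. Consider a single misspecified step. Below the threshold it costs $O(1/|\beta|)$ per episode. Above it, the cost to a risk-averse learner can be of order $H$. For a risk-seeking learner the cost is $O(\varepsilon+\log(2d_E)/\beta)$ by Theorem 3(b), with no dependence on $H$.

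We do not close the logarithmic gaps. Our optimality claims concern the total error $\varepsilon$, not every way of distributing it over the steps.

## REFERENCES

[MRF] Entropic risk-sensitive reinforcement learning: A meta regret framework with function approximation. Manuscript.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

A. Bahrami, O. Mortensen, M. S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.

L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

Y. Chen, X. Zhang, S. Wang, L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. *ICML*, 2024.

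S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

A. Essakine, C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.

Y. Fei, Z. Yang, Y. Chen, Z. Wang, Q. Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *NeurIPS*, 2020.

Y. Fei, Z. Yang, Z. Wang. Risk-sensitive reinforcement learning with function approximation: A debiasing approach. *ICML*, 2021a.

Y. Fei, Z. Yang, Y. Chen, Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021b.

R. Howard, J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

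D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.

D. Vial, A. Parulekar, S. Shakkottai, R. Srikant. Improved algorithms for misspecified linear Markov decision processes. *AISTATS*, 2022.

W. Zhang, J. He, Z. Fan, Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. *ICML*, 2023.

W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. *NeurIPS*, 2024.

Z. Zhang, J. Yang, X. Ji, S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*, 2021.

D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

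## A ELUDER DIMENSION

A point $x$ is *$t$-independent* of $x_1,\dots,x_n$ with respect to a class $\mathcal Z$ if some $z,z'\in\mathcal Z$ satisfy $\sum_i(z-z')^2(x_i)\le t^2$ and $|z-z'|(x)>t$. The eluder dimension $\dim_E(\mathcal Z,t)$ is the largest length of a sequence in which, for some $t'\ge t$, each point is $t'$-independent of the earlier ones. We use the counting argument of Russo & Van Roy (2014) in the following form.

**Lemma 1** *Let $t\ge1/K$ and $A\ge0$. Suppose that for each of the queries $x_1,\dots,x_n$ there are $P,P'\in\mathcal P$ with $|z_P-z_{P'}|(x_i)>t$ and $\sum_{i'<i}(z_P-z_{P'})^2(x_{i'})\le A$. Then $n\le(A/t^2+1)d_E$.*

*Proof.* Start with a sequence of empty lists, and append each $x_i$ to the first list of which it is $t$-independent. Every list that $x_i$ skips contributes more than $t^2$ to the sum in the hypothesis. So at most $A/t^2+1$ lists are used, and each has length at most $d_E$. $\square$

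## B MORE ON ALGORITHMS

**The estimator of TRVI.G.** Start from $\mathcal C_0=\mathcal P_0$. After the $t$-th update, set
$$\hat P_t\in\operatorname*{argmin}_{P\in\mathcal C_{t-1}}\sum_{i\le t}\frac{(z_P(x_i)-y_i)^2}{v_i},\qquad\mathcal C_t=\Big\{P\in\mathcal C_{t-1}:\sum_{i\le t}\frac{(z_P-z_{\hat P_t})^2(x_i)}{v_i}\le\gamma^2\Big\}.$$
The interval is $I(x)=[\min_{\mathcal C_t}z_P(x)-1/K,\ \max_{\mathcal C_t}z_P(x)+1/K]$. TRVI.G consists of Algorithms 1 and 2 with this estimator.

**Guards.** These are needed only for Theorem 3(b). They use pairwise tests, in the spirit of Birgé (2006). Fix $h$ and $\beta>0$. Put $c'=c_h+2/K$, $Z_P=z_P+c'$ and $y^k=f_h^k(s_{h+1}^k)$. There is one guard for each $\tau=1,2,4,\dots$, up to the first value that is at least $\beta H$. Let
$$R_\tau=2e^\tau,\qquad S_\tau=64R_\tau^2\sqrt{d_E}.$$
Guard $\tau$ keeps a set of models, initially $\mathcal P_0$. After episode $k$ it removes $P$ if, for some $P'\in\mathcal P_0$,
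$$\sum_{i\le k}\mathbf 1\big\{Z_P(x_h^i)\ge8R_\tau^2Z_{P'}(x_h^i)\big\}\Big(\frac{Z_P(x_h^i)}{2R_\tau}-c'-y^i\Big)>\zeta+\tau.\tag{5}$$
Let $U_\tau(x)$ be the largest $Z_P(x)$ among its remaining models.

To predict at $x$, add $c_h$ to the output of Algorithm 2. Project this number onto $[U_\tau(x)/(R_\tau S_\tau),\,R_\tau U_\tau(x)]$ for each $\tau$ in increasing order, skipping guards whose set is empty. Finally, project onto $[c_h,1+c_h]$ and subtract $c_h$.

**Computational aspects.** In TRVI.L, a prediction takes one integral $\phi(x)$ and $O(Ld^2)$ arithmetic operations. An observation takes $O(\log(\gamma dK))$ further integrals and $d\times d$ matrix-vector operations. Given the same integration routine, its cost is within logarithmic factors of the linear algorithm of [MRF]. TRVI.G searches over a net and need not be efficient. The guards also require $d_E$ as an input.

## C PRELIMINARIES TO PROOFS

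**Lemma 2** *Let $(X_i)$ be adapted, let $\mathbb E_i$ denote expectation given the past before $X_i$, and let $\iota>0$. Each statement below holds for all $t$ simultaneously with probability at least $1-e^{-\iota}$. Sums run over $i\le t$.*

*(a) If $X_i\in[0,1]$, then $\sum X_i\le2\sum\mathbb E_iX_i+\iota$.*

*(b) If $X_i\in[0,1]$, then $\sum\mathbb E_iX_i\le2\sum X_i+2\iota$.*

*(c) If $|X_i|\le1$ and $\mathbb E_iX_i=0$, then $\sum X_i\le\frac14\sum\mathbb E_iX_i^2+4\iota$.*

*Proof.* We have $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$. Hence the exponentials of $\sum(X_i-2\mathbb E_iX_i)$, $\sum(\frac12\mathbb E_iX_i-X_i)$ and $\sum(\frac14X_i-\frac1{16}\mathbb E_iX_i^2)$ are supermartingales in the respective cases. Apply Ville's maximal inequality. $\square$

Omitting indices, the definitions of $b_h^k$ and $j_h^k$ give
$$0\le j\le b\le|\hat z-m|\le1,\qquad b\le\sqrt{j\sigma^2}+j.\tag{6}$$
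The last inequality follows by solving $b^2=j\sigma^2+jb$. Also, $j$ increases with $b$.

For the rest of this appendix we fix $h$ and drop it from $m_h,\bar m_h,\sigma_h,c_h$. An interval estimator is *correct* at a given time if $\bar m(x)\in I(x)$ for all $x$. We call it *$(\Gamma,\rho,\delta')$-robust* if it has the following two properties.

- **(R1)** Along any sequence of at most $K$ updates, $\sum_iw_i^2/v_i\le\Gamma$. Here $w_i$ is the width at $x_i$ just before update $i$.
- **(R2)** Suppose that in each episode the decision to update, the query $x=(s_h^k,a_h^k,f)$ and $v$ are determined before $s_{h+1}^k$ is drawn, and that $y=f(s_{h+1}^k)$. Suppose also that every update made while the estimator is correct satisfies $\sigma^2(x)\le v$ and $|m(x)-\bar m(x)|\le\rho w(x)$. Then, with probability at least $1-\delta'$, the estimator is always correct.

**Lemma 3** *Let Algorithm 2 use a $(\Gamma,\rho,\delta')$-robust estimator with $\rho\le1/3$, and let $|\beta|\varepsilon_h\le\rho/4$. For any adaptive choice of the queries, with probability at least $1-L\delta'$ its predictions satisfy Condition 1 with*
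$$\xi_h=\frac{9\varepsilon_h}\rho+\frac1{KH},\qquad M_h=24L\Gamma.$$

*Proof.* Let $\chi=e^{|\beta|\varepsilon_h}-1$, so that $\chi\le2|\beta|\varepsilon_h\le\rho/2$.

Suppose first that $\chi>\rho\alpha_1$. Then $\alpha_1=|\beta|H/2$, so $\varepsilon_h/\rho>H/4$ and $\xi_h>H$. Part (i) of the condition is then trivial, and every $b_h^k$ is zero.

Otherwise, let $\ell^*$ be the largest index with $\chi\le\rho\alpha_{\ell^*}$. Then $\alpha_{\ell^*}\le\max\{2\chi/\rho,\alpha_L\}$ and $\alpha_L\le|\beta|/(2KH)$. Hence
$$\varepsilon_h+2\alpha_{\ell^*}/|\beta|\le\xi_h.\tag{7}$$

*Step 1: the copies $\ell\le\ell^*$ stay correct.* Suppose such a copy is correct and is updated after observing $x=(s,a,f)$. It does not settle $x$. For any $x'=(s,a,f')$ with $0\le f'\le f$, (2) therefore gives
$$|m(x')-\bar m(x')|\le\chi(\bar m(x)+c)\le\rho\alpha_\ell(u(x)+c)\le\rho w(x)\le\rho w(\tilde x).\tag{8}$$
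This applies to $x$, $\tilde x$ and $\tilde x^2$.

Write $\tilde w=w(\tilde x)$ and $\bar\sigma^2=\bar m(\tilde x^2)-\bar m(\tilde x)^2$. By (8), $|\sigma^2(\tilde x)-\bar\sigma^2|\le3\rho\tilde w\le\tilde w$. Correctness and the stopping rule in Line 4 give
$$\bar\sigma^2\le u(\tilde x^2)-[l(\tilde x)]_+^2\le\bar\sigma^2+w(\tilde x^2)+2\tilde w\le\bar\sigma^2+4\tilde w.$$
Consequently,
$$\sigma^2(\tilde x)\le v\le\sigma^2(\tilde x)+6\tilde w.\tag{9}$$
By (8), (9) and (R2), with probability at least $1-L\delta'$ all copies $\ell\le\ell^*$ are always correct. We work on this event. Projecting onto one of their intervals, or onto $[0,1]$, then moves a point toward $\bar m(x)$ without crossing it.

*Step 2: queries settled by all copies $\ell\le\ell^*$.* At some stage of the prediction the current point lies in $I_{\ell^*}(x)$. The later projections keep it there. So $\hat z+c$ and $\bar m+c$ both lie between $(1-\alpha_{\ell^*})(u_{\ell^*}+c)$ and $u_{\ell^*}+c$. Since $-\log(1-\alpha)\le2\alpha$ for $\alpha\le1/2$, (2) and (7) give
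$$\Big|\frac1\beta\log\frac{\hat z+c}{m+c}\Big|\le\xi_h.$$
Thus (i) holds at this query, and $j=0$ if it is visited.

*Step 3: the remaining queries.* Now $\ell(x)\le\ell^*$, and this copy does not settle $x$. Let $w$ denote its width. The prediction starts at the optimistic endpoint, so $0\le\varsigma(\hat z-\bar m)\le w(x)$. Together with (2), this gives (i).

If the query is visited, this copy is updated, and (6) and (8) give $b\le2w(x)$. Squaring is 2-Lipschitz on $[0,1]$, so $\sigma^2(x^2)\le4\sigma^2(x)$. Each pass through Line 4 more than doubles the width, and hence does not increase $\sigma^2/w^2+1/w$. Using (9), we obtain
$$j\le\frac{4w(x)^2}{\sigma^2(x)+w(x)}\le\frac{4\tilde w^2}{\sigma^2(\tilde x)+\tilde w}\le\frac{24\tilde w^2}v.$$
Summing, and applying (R1) to each copy, proves (ii). $\square$

## D PROOF OF THEOREM 1

The exponent $|\beta|(H-1)/2$ comes from the following drift inequality.

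**Lemma 4** *Let $Y_1,\dots,Y_H\in[0,1]$ and $j_1,\dots,j_{H-1}\in[0,1]$ be adapted to $(\mathcal F_h)$, with $Y_1=y$ constant. Write $\bar Y_h=\mathbb E[Y_{h+1}\mid\mathcal F_h]$ and $\mathsf v_h=\mathrm{Var}(Y_{h+1}\mid\mathcal F_h)$, and assume that*
$$\varsigma(Y_h-\bar Y_h)\le\sqrt{j_h\mathsf v_h}+j_h.$$
*Let $\mu=\mathbb EY_H$ and $J=\mathbb E\sum_hj_h$. Then $\varsigma(\sqrt y-\sqrt\mu)\le4\sqrt J$.*

*Proof.* For $\lambda\in(0,1/2]$, let $\Phi(t)=\varsigma t+\lambda t^2$. Since $0\le\varsigma\Phi'\le2$ on $[0,1]$,
$$\Phi(Y_h)-\Phi(\bar Y_h)\le2\sqrt{j_h\mathsf v_h}+2j_h\le\lambda\mathsf v_h+2j_h/\lambda.$$
Moreover, $\mathbb E[\Phi(Y_{h+1})\mid\mathcal F_h]=\Phi(\bar Y_h)+\lambda\mathsf v_h$. Summing over $h$ and using $Y_H^2\le Y_H$ gives $\varsigma(y-\mu)\le\lambda\mu+2J/\lambda$.

If $J=0$, let $\lambda\to0$. Otherwise take $1/\lambda=2+\sqrt{\mu/(2J)}$, which yields
$$\varsigma(y-\mu)\le2\sqrt{2J\mu}+4J.$$
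Suppose $g=\varsigma(\sqrt y-\sqrt\mu)$ is positive. Dividing by $\sqrt y+\sqrt\mu\ge\max\{g,\sqrt\mu\}$ gives $g\le2\sqrt{2J}+4J/g$. Hence $g\le(\sqrt2+\sqrt6)\sqrt J\le4\sqrt J$. $\square$

We now prove the theorem. If $\xi>H-1$, it follows from $\mathrm{Regret}(K)\le HK$. So assume $\xi\le H-1$.

Fix an episode $k$, and condition on the earlier episodes and on $s_1^k$. Abbreviate $r_i=r_i(s_i^k,a_i^k)$. Let $g_0=\xi$ if $\beta>0$ and $g_0=H-1$ if $\beta<0$. Define
$$G_h=\sum_{i<h}r_i+V_h^k(s_h^k)-r_1,\qquad W_h=\exp\Big(\beta\Big(G_h+\sum_{i<h}\xi_i-g_0\Big)\Big).$$
Because the policy is greedy, $V_h^k(s_h^k)-r_h\in[0,H-h]$. So $G_h\in[0,H-1]$ and $W_h\in[1/B,B]$. Since $r_1$ is constant under the conditioning and $G_H=\sum_{i=2}^Hr_i$,
$$\frac1\beta\log\frac{W_1}{\mathbb EW_H}=(V_1^k-V_1^{\pi^k})(s_1^k)-\xi.\tag{10}$$

For $h<H$ and $t\in[0,1]$, the definition of $T_h$ shows that
$$\exp\Big(\beta\Big(\sum_{i=2}^hr_i+T_h^{-1}(t)+\sum_{i\le h}\xi_i-g_0\Big)\Big)=C_h(t+c_h)$$
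for some $C_h>0$ determined by the history $\mathcal F_h$ up to $(s_h^k,a_h^k)$. The left side lies in $[1/B,B]$, so $C_h\le B-1/B$. In this notation,
$$W_{h+1}=C_h\big(f_h^k(s_{h+1}^k)+c_h\big),\qquad W_h=C_he^{-\beta\xi_h}\big(\hat z_h^k(x_h^k)+c_h\big).$$
Hence $\varsigma(W_h-\mathbb E[W_{h+1}\mid\mathcal F_h])\le C_hb_h^k$ and $\mathrm{Var}(W_{h+1}\mid\mathcal F_h)=C_h^2\sigma_h^2(x_h^k)$. By (6), Lemma 4 applies to $Y_h=(W_h-1/B)/(B-1/B)$, with $J$ equal to the conditional expectation $J_k=\mathbb E\sum_hj_h^k$.

The map $t\mapsto\sqrt{1/B+(B-1/B)t^2}$ is increasing on $[0,1]$. Its slope is at most $(B-1/B)/\sqrt B\le4(\sqrt B-1)$. Therefore
$$\varsigma\big(\sqrt{W_1}-\sqrt{\mathbb EW_H}\big)\le16(\sqrt B-1)\sqrt{J_k}.$$
If $\beta>0$ then $\mathbb EW_H\ge1$, and if $\beta<0$ then $W_1\ge1$. Dividing by the square root of that quantity and using (10), we get
$$(V_1^k-V_1^{\pi^k})(s_1^k)\le\xi+\frac2{|\beta|}\log\Big(1+16(\sqrt B-1)\sqrt{J_k}\Big).\tag{11}$$
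This inequality holds whether or not Condition 1 does.

Apply Lemma 2(b) to $X_k=\sum_hj_h^k/H$. Outside an event of probability $\delta$, Condition 1(ii) then gives $\sum_kJ_k\le2M+2H\log(1/\delta)$. Condition 1(i) and backward induction give $V_h^k\ge V_h^*-\sum_{i=h}^{H-1}\xi_i$, because $\mathrm{CE}$ is monotone and commutes with constants.

Sum (11) over $k$ and apply Jensen's inequality to its concave right side. The theorem follows from $16\sqrt2<23$ and $\log(1+23t)\le23\log(1+t)$. $\square$

By concavity, $\Psi(CM)\le\sqrt C\,\Psi(M)$ for $C\ge1$, and $\Psi(M)\ge1$ for $M\ge1$. We use these facts below to absorb constants.

## E PROOF OF THEOREM 2

**Lemma 5** *The estimator (3) is $(\Gamma,\rho,2e^{-\iota})$-robust with $\Gamma=20\gamma^2D$ and $\rho=1/(36\sqrt D)$.*

*Proof.* Let $\Lambda_i,\hat\theta_i$ be the state after $i$ updates. Put $\phi_i=\phi(x_i)$ and $q_i=\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}/v_i$. We have $v_i\ge w_i=2\gamma\|\phi_i\|_{\Lambda_{i-1}^{-1}}+2/K$ and $\|\phi_i\|_2\le\sqrt d\le\gamma$. It follows that $q_i\le1$, $q_i/v_i\le1$ and $\mathrm{tr}\,\Lambda_i\le d(1+K^2)$. Therefore
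$$\sum_{i\le t}q_i\le2\sum_{i\le t}\log(1+q_i)=2\log\det\Lambda_t\le2D.$$
Since $w_i^2/v_i\le8\gamma^2q_i+4/K$, (R1) follows.

For (R2), let $\mathcal E_i=\|\hat\theta_i-\theta_h\|_{\Lambda_i}^2$. Then $\mathcal E_0\le d$, and the estimator is correct whenever $\mathcal E_i\le\gamma^2$. Define
$$g_i=\phi_i^\top(\hat\theta_{i-1}-\theta_h),\quad\eta_i=y_i-m(x_i),\quad\omega_i=m(x_i)-\bar m(x_i),\quad v_i'=v_i(1+q_i).$$
We have $\Lambda_i(\hat\theta_i-\theta_h)=\Lambda_{i-1}(\hat\theta_{i-1}-\theta_h)+\phi_i(\eta_i+\omega_i)/v_i$. The Sherman–Morrison formula gives
$$\mathcal E_i-\mathcal E_{i-1}=\frac{q_i(\eta_i+\omega_i)^2+2g_i(\eta_i+\omega_i)-g_i^2}{v_i'}\le\frac{2q_i\eta_i^2}{v_i}+\frac{4\omega_i^2}{v_i}+\frac{2g_i\eta_i-g_i^2/2}{v_i'},$$
where we used $q_i\le1$ and $2g_i\omega_i\le g_i^2/2+2\omega_i^2$.

While the estimator is correct, $|g_i|\le w_i\le v_i$, $|\omega_i|\le\rho w_i$ and $\mathbb E_i\eta_i^2\le v_i$. Apply Lemma 2(a) to $q_i\eta_i^2/v_i$ and Lemma 2(c) to $g_i\eta_i/v_i'$. In both cases, set the variable to zero in episodes with no update or with an incorrect estimator. With probability at least $1-2e^{-\iota}$, whenever $\mathcal E_0,\dots,\mathcal E_{t-1}\le\gamma^2$ we obtain
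$$\mathcal E_t\le d+2(4D+\iota)+4\rho^2\Gamma+8\iota\le9D+10\iota+\gamma^2/2\le\gamma^2.$$
Induction on $t$ proves (R2). $\square$

Requirement (4) says that $|\beta|\varepsilon_h\le\rho/4$. By Lemmas 3 and 5, with probability at least $1-\delta/2$ all steps satisfy Condition 1, with
$$\xi\le324\sqrt D\,\varepsilon+1/K,\qquad M\le480HL\gamma^2D.$$
Theorem 1, applied with $\delta/2$, completes the proof. $\square$

## F PROOF OF THEOREM 3

Fix $h$, and choose $P^\circ\in\mathcal P_0$ with $|z_{P^\circ}-\bar m|\le1/K$ at all queries.

**Lemma 6** *The estimator of TRVI.G is $(\Gamma,\rho,Ne^{-\zeta})$-robust with $\Gamma=20\gamma^2D$ and $\rho=1/(36\sqrt D)$.*

*Proof.* Let $q_i=(w_i-2/K)^2/v_i$, which is at most $1$. Multiply the function in $x_i$ by $(Kv_i)^{-1/2}\le1$ to obtain a new query $x_i'$.

Fix $t\ge1/K$. If $q_i>t$, two models in $\mathcal C_{i-1}$ differ at $x_i'$ by more than $\sqrt{t/K}\ge1/K$. By the definition of $\mathcal C_{i-1}$, their squared differences on $x_1',\dots,x_{i-1}'$ sum to at most $4\gamma^2/K$. Lemma 1 shows that at most $(4\gamma^2/t+1)d_E$ indices have $q_i>t$. Integrating over $t$ gives
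$$\sum_iq_i\le1+d_E+4\gamma^2d_E\log K.$$
Since $w_i^2/v_i\le2q_i+4/K$, (R1) follows.

For (R2), it suffices to show that $P^\circ$ is never removed. For $P\in\mathcal P_0$, put
$$g_i=(z_P-z_{P^\circ})(x_i),\qquad\eta_i=y_i-m(x_i),\qquad\omega_i=(m-z_{P^\circ})(x_i).$$
As long as $P,P^\circ\in\mathcal C_{i-1}$, we have $|g_i|\le v_i$, $\mathbb E_i\eta_i^2\le v_i$ and $|\omega_i|\le\rho w_i+1/K$. Apply Lemma 2(c) to $\mathbf 1\{P,P^\circ\in\mathcal C_{i-1}\}g_i\eta_i/v_i$ with parameter $\zeta$, and take a union bound over $P$.

On the resulting event, suppose $P^\circ\in\mathcal C_{t-1}$. Take $P=\hat P_t$ and $A=\sum_{i\le t}g_i^2/v_i$. The sets are nested, so the first $t$ indicators equal one. The minimality of $\hat P_t$ gives
$$A\le2\sum_{i\le t}\frac{g_i(\eta_i+\omega_i)}{v_i}\le\frac A2+8\zeta+\frac A4+4\sum_{i\le t}\frac{\omega_i^2}{v_i}.$$
The last sum is at most $2\rho^2\Gamma+1$. Thus $A\le32\zeta+16+32\rho^2\Gamma\le48\zeta+\gamma^2/2=\gamma^2$, and so $P^\circ\in\mathcal C_t$. $\square$

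Part (a) follows from Lemmas 3 and 6 and Theorem 1, exactly as in Appendix E.

For part (b), call guard $\tau$ *valid* if $\tau\ge\beta\varepsilon_h$. The last guard is valid because $\varepsilon_h\le H$. Write $Z^\circ=Z_{P^\circ}$, and define
$$e_\tau(x)=\frac{U_\tau(x)}{R_\tau S_\tau}\,\mathbf 1\{U_\tau(x)>S_\tau Z^\circ(x)\},$$
using the guard's set in the current episode.

**Lemma 7** *For a valid guard, the following holds with probability at least $1-2Ne^{-\zeta-\tau}$. In every episode and at every query,*
$$R_\tau U_\tau\ge m+c_h,\qquad\frac{U_\tau}{R_\tau S_\tau}\le m+c_h+\frac2K+e_\tau.\tag{12}$$
*Moreover, $\sum_ke_\tau(x_h^k)\lesssim e^{-2\tau}(\zeta+\tau)\sqrt{d_E}\log K$.*

*Proof.* Drop the index $\tau$. Put $\zeta'=\zeta+\tau$ and $m^i=m(x_h^i)$. By (2), $m+c'$ and $\bar m+c'$ are within a factor $e^\tau$ of each other. Since $c'\ge2/K$, the numbers $\bar m+c'$ and $Z^\circ$ are within a factor $2$. Hence
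$$Z^\circ/R\le m+c'\le RZ^\circ.\tag{13}$$
For $P=P^\circ$, each selected term in (5) is therefore at most $m^i/2-y^i$. By Lemma 2(b) and a union bound over $P'$, the model $P^\circ$ is never removed, except with probability $Ne^{-\zeta'}$. Then $U\ge Z^\circ$, and (13) gives (12).

For $P\in\mathcal P_0$, let $\mathcal I_P=\{i:Z_P(x_h^i)\ge8R^2Z^\circ(x_h^i)\}$. In this paragraph, sums run over $i\in\mathcal I_P$ with $i<k$. By Lemma 2(a), except with probability $Ne^{-\zeta'}$, we have $\sum y^i\le2\sum m^i+\zeta'$ for all $P$ and $k$. If $P$ is still present in episode $k$, it has passed (5) against $P^\circ$. So, by (13),
$$\sum\frac{Z_P(x_h^i)}{2R}\le2\zeta'+2\sum(m^i+c')\le2\zeta'+\sum\frac{Z_P(x_h^i)}{4R},\quad\text{whence}\quad\sum Z_P(x_h^i)\le8R\zeta'.\tag{14}$$

Now consider the episodes with $e(x_h^k)>0$. In them, $U>SZ^\circ\ge64c'$ and $U\le1+c'$, so $128/K<U\le2$. Split these episodes into $O(\log K)$ groups according to $U\in(t,2t]$, where $t\le1$ is a power of two and $t>64/K$.

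Fix a group of size $n$ and an episode $k$ in it. Let $P$ attain $U(x_h^k)$, so that $(z_P-z_{P^\circ})(x_h^k)>t/2$. At each earlier episode $i$ of the group, $P$ was present, so $Z_P\le2t$ and $Z^\circ\le2t/S$ at $x_h^i$. There are two cases.

- If $i\notin\mathcal I_P$, then $|z_P-z_{P^\circ}|\le8R^2Z^\circ\le t/(4\sqrt{d_E})$.
- If $i\in\mathcal I_P$, then $(z_P-z_{P^\circ})^2\le2tZ_P$.

By (14), the earlier squared differences sum to at most $nt^2/(16d_E)+16Rt\zeta'$. Lemma 1 with threshold $t/2$ gives
$$n\le n/4+(64R\zeta'/t+1)d_E.$$
So $tn\lesssim d_ER\zeta'$. The group contributes at most $2tn/(RS)\lesssim\sqrt{d_E}\,\zeta'/R^2$ to $\sum_ke(x_h^k)$, which proves the last claim. $\square$

We now prove part (b). Since $\sum_\tau e^{-\tau}<1$, Lemma 7 holds for all steps and all valid guards with probability at least $1-\delta/2$. Lemma 3 holds for all steps with $\beta\varepsilon_h\le\rho/4$ with probability at least $1-\delta/4$. We work on both events.

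Put $\mu=m+c_h$ and $b^+=2/K+\sum_{\tau\text{ valid}}e_\tau$. Then $\sum_kb^+(x_h^k)\lesssim D\zeta$. By (12), the projection of a valid guard sends any point $p$ into
$$\big[\min\{p,\mu\},\ \max\{p,\mu+b^+\}\big].\tag{15}$$
The final projection onto $[c_h,1+c_h]$ does the same.

**Case $\beta\varepsilon_h\le\rho/4$.** All guards are valid. Take $\xi_h$ from Lemma 3. By (15), the guards preserve Condition 1(i) and replace $b_h^k$ by at most $\max\{b_h^k,b^+\}$. So $j_h^k$ grows by at most $b^+$. Condition 1 holds with $M_h\lesssim LD\zeta$ and $\xi_h\lesssim\sqrt D\varepsilon_h+1/(KH)$. Note that $\sqrt D\varepsilon_h\le1/\beta$ in this case.

**Case $\beta\varepsilon_h>\rho/4$.** The first valid guard has $\tau\le\max\{1,2\beta\varepsilon_h\}$. Let $F=R_\tau^2S_\tau=1024e^{4\tau}\sqrt{d_E}$. By (12), after this guard's projection the point lies in $[\mu/F,\,F(\mu+b^+)]$. By (15), it stays there. Taking $\xi_h=\beta^{-1}\log F$ gives Condition 1(i) and $j_h^k\le b_h^k\le b^+$. Thus $M_h\lesssim D\zeta$ and
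$$\xi_h\lesssim\varepsilon_h+\beta^{-1}\log(2d_E)\lesssim\sqrt D\,\varepsilon_h\log(2d_E).$$

In both cases, $\xi_h$ is at most $1/(KH)$ plus a constant times the minimum in part (b). Theorem 1, applied with $\delta/4$, completes the proof. $\square$

## G PROOF OF THEOREM 4

Part (a) combines the rare-event idea of Fei et al. (2020) with the chain construction of Zhou et al. (2021). Parts (b) and (c) adapt the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020).

All instances have an initial state $\mathsf i$ and two further states $\mathsf x$ and $\mathsf o$. The state $\mathsf o$ is absorbing. The reward is $1$ in $\mathsf x$ if $\beta>0$, it is $1$ in $\mathsf o$ if $\beta<0$, and it is $0$ otherwise. If $\mathsf T$ is the number of steps spent in $\mathsf x$, then
$$V_1^\pi(\mathsf i)=\text{const}+\frac1\beta\log\mathsf U^\pi,\qquad\mathsf U^\pi=\mathbb E^\pi e^{|\beta|\mathsf T}.$$
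We write vectors in $\mathbb R\times\mathbb R^{d-1}$. An absorbing state $s$ has $\psi(s,a,s)=(1,0)$, and unlisted features are zero.

**Part (a).** Let $\mathcal A=\{\pm1\}^{d-1}$ and $\Delta=\frac18\sqrt{B/(HK)}$. Let $\theta_h=(1,\mu_h)$ with $\mu_h\in\{\pm1\}^{d-1}$, and let $P_h=\bar P_h$. Set
$$\psi(\mathsf i,a,\mathsf x)=(\tfrac1B,0),\quad\psi(\mathsf i,a,\mathsf o)=(1-\tfrac1B,0),\quad\psi(\mathsf x,a,\mathsf o)=(\tfrac1{2H},\Delta a),\quad\psi(\mathsf x,a,\mathsf x)=(1-\tfrac1{2H},-\Delta a).$$
Since $d\Delta\le1/(8H)$, the exit probabilities $p_h=\frac1{2H}+\Delta\,\pi_h(\mathsf x)^\top\mu_h$ lie in $[\frac1{4H},\frac3{4H}]$. Also $\|\theta_h\|_2^2=d$ and $\|\phi\|_2^2\le1+(d-1)\Delta^2\le d$, so Assumption 1 holds.

We have
$$\mathsf U^\pi=1+\frac1B\sum_{t=1}^{H-1}\big(e^{|\beta|t}-e^{|\beta|(t-1)}\big)\prod_{h=2}^t(1-p_h)\in[1,2].$$
This decreases in each $p_h$, so the action $-\varsigma\mu_h$ is optimal at $(h,\mathsf x)$. Every product of distinct factors $1-p_h$ is at least $1/4$. Hence, for $2\le h\le(H+1)/2$,
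$$-\frac{\partial\mathsf U^\pi}{\partial p_h}\ge\frac{B-e^{|\beta|(h-1)}}{4B}\ge\frac{1-B^{-1/2}}4.$$
There are at least $H/4$ such steps. A wrong coordinate of $\pi_h(\mathsf x)$ moves $p_h$ by $2\Delta$ in the unfavorable direction. So the regret of an episode is at least $\Delta(1-B^{-1/2})/(4|\beta|)$ times the number of wrong coordinates at these steps.

Consider two instances that differ in one coordinate of one $\mu_h$. Each visit to $(h,\mathsf x)$ contributes Kullback–Leibler divergence at most $(2\Delta)^2\cdot8H$. The expected number of visits is at most $K/B$. The total divergence is thus at most $1/2$, and by Pinsker's inequality so is the total variation distance.

Under a uniform prior on $\{\mu_h\}$, each coordinate is therefore wrong in each episode with probability at least $1/4$. The average regret is at least
$$K\cdot\frac H4\cdot\frac{d-1}4\cdot\frac{\Delta(1-B^{-1/2})}{4|\beta|}=\frac{\kappa(d-1)\sqrt{HK}}{512}.$$

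**Parts (b) and (c).** Let $\mathcal A=[2K]$, and make $\mathsf x$ absorbing as well. Choose unit vectors $\mathbf u_a\in\mathbb R^{d-1}$ with $|\mathbf u_a^\top\mathbf u_{a'}|\le\nu$ for $a\ne a'$. Such vectors exist: for independent normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2(2K)^{-2}$, and there are fewer than $(2K)^2/2$ pairs.

For $t\in[0,1]$, set
$$\psi(\mathsf i,a,\mathsf x)=\tfrac12(1,\varsigma t\mathbf u_a),\qquad\psi(\mathsf i,a,\mathsf o)=\tfrac12(1,-\varsigma t\mathbf u_a).$$
For a hidden action $a^*$, let $\theta_1=(1,\mathbf u_{a^*})$ and $\theta_h=(1,0)$ for $h\ge2$. All squared norms in Assumption 1 are at most $2\le d$. The true kernels agree with $\bar P_h$, except that at step $1$ every action $a\ne a^*$ leads from $\mathsf i$ to $\mathsf x$ or $\mathsf o$ with probability $1/2$ each.

Let $\vartheta=(B-1)/(B+1)$. For $V$ with values in $[0,H-1]$,
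$$|e^{\beta V(\mathsf x)}-e^{\beta V(\mathsf o)}|\le\vartheta\,(e^{\beta V(\mathsf x)}+e^{\beta V(\mathsf o)}).$$
So the ratio of the expectations of $e^{\beta V}$ under $\bar P_1$ and $P_1$ differs from $1$ by at most $t\nu\vartheta\le1/2$. It follows that $\varepsilon=\varepsilon_1\le2t\nu\vartheta/|\beta|$. Every first action $a\ne a^*$ is suboptimal by
$$\mathrm{gap}=\frac1\beta\log(1+\varsigma t\vartheta)\ge\frac{t\vartheta}{2|\beta|}.$$

Run the learner in the environment where all first actions lead to $\mathsf x$ with probability $1/2$. It tries at most $K$ of the $2K$ first actions, so some action is never tried with probability at least $1/2$. Take that action as $a^*$. The two environments behave identically until $a^*$ is tried, so the expected regret is at least $K\cdot\mathrm{gap}/2$.

For (b), take $t=\min\{1,|\beta|\bar\varepsilon/(2\nu\vartheta)\}$. Then $\varepsilon\le\bar\varepsilon$ and $\mathrm{gap}\ge\min\{\vartheta/(2|\beta|),\bar\varepsilon/(4\nu)\}$. The claim follows from $\vartheta=\tanh(|\beta|(H-1)/2)\gtrsim\min\{1,|\beta|H\}$.

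For (c), take $t=1$. Then $\varepsilon\le2\nu/|\beta|\le\bar\varepsilon$, and
$$\mathrm{gap}=\frac1{|\beta|}\log\frac{B+1}2\ge\frac{H-1}2.\qquad\square$$
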